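# Global Convergence of Trust-Region Algorithms for Composite Functions with a Non-Lipschitz Outer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust-region methods for minimizing $h(F(x))$, where $F$ is continuously differentiable. As in the theorem that we improve, the subproblems are solved globally, the model Hessians are bounded, steps pass a sufficient decrease test, and each iteration starts from a radius bounded away from zero. That theorem requires $h$ to be locally Lipschitz and Clarke regular.

We show that the same algorithm has only Fréchet stationary limit points whenever $h$ is continuous and directionally steady. This class contains all locally Lipschitz functions, and no other continuous function can be added to it if separable sums are allowed. With an additional correction loop, $h$ may be any lower semicontinuous function: every limit point satisfying the basic qualification condition is Fréchet stationary. The loop is finite for finite continuous $h$. Otherwise it may have to be carried to its limit.

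## 1 Introduction

The problem studied here is

$$\text{minimize}_{x\in\mathbb R^n}\quad f(x)=h(F(x)),\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. These assumptions hold throughout. A trust-region method obtains trial steps by minimizing

$$m(x,B;s)=h(F(x)+F'(x)s)+\tfrac12s^TBs\quad\text{subject to}\quad\|s\|\le\delta.\tag{1.2}$$

For finite convex $h$, such methods were analyzed by Powell (1983) and Yuan (1985). Cartis, Gould and Toint (2011) proved an $O(\varepsilon^{-2})$ evaluation bound for convex Lipschitz $h$.

Our starting point is Theorem 6.1 of the source paper [S], which builds on work of El Hallabi and Tapia. It assumes that $h$ is locally Lipschitz and Clarke regular, that the level set and the matrices $B_k$ are bounded, and that each iteration begins with a radius of at least $\Delta_{\min}>0$. It concludes that $f'(x_*;s)\ge0$ for all $s$ at every accumulation point $x_*$.

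Later work widens the class of functions in several ways.

- Lewis and Wright (2016) treat extended-valued prox-regular $h$, using a qualification condition and a projection-type restoration step.
- Drusvyatskiy, Ioffe and Lewis (2021) treat models with error $o(\|s\|)$ and obtain limiting stationarity. Larson, Menickelly and Zhou (2021) obtain Clarke stationarity for piecewise smooth $h$. Without regularity, neither notion excludes descent directions.
- Pauwels (2024), Olikier and Waldspurger (2025), and Kume and Yamada (2026) exclude descent directions without regularity for projected and proximal gradient methods. In those results the nonsmooth term is not composed with a nonlinear map.
- Kirches, Larson, Leyffer and Manns (2022) and Nurkanović and Leyffer (2025) exclude them for complementarity constraints.
- Greenstein and Hallak (2026) exclude them almost surely for locally Lipschitz, directionally differentiable functions, by adding random trial points. They do not need global subproblem solutions.

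We keep the strong conclusion of [S], deterministically, without regularity, directional differentiability or Lipschitz continuity. Under the algorithmic conditions listed in the abstract, we prove the following.

1. The algorithm of [S] has only stationary limit points if $h$ is continuous and directionally steady (Theorem 6.1(i)). Among continuous functions, steadiness is also necessary once a steady term may be added to $f$ (Theorem 7.1).
2. The same conclusion holds if $h$ is locally $\alpha$-Hölder, $F'$ is locally $\nu$-Hölder and $\alpha(1+\nu)>1$. This threshold is sharp (Example 7.2).
3. With a correction loop, every limit point satisfying the basic qualification condition is stationary, for arbitrary lower semicontinuous $h$ (Theorem 6.1(ii)). The model error need not be $o(\|s\|)$, or even finite. Examples are $\sum_i|y_i|^p$ for every $p>0$, the spectral abscissa, and constraints $F(x)\in C$ with $C$ closed.

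The loop repeats the second-order correction of Fletcher (1982) on shrinking balls. The reset radius lets us test a limit point at a fixed scale, an idea present in [S] and in Kirches et al. (2022).

Section 2 collects differential properties of $f$, and Section 3 defines the algorithms. Section 4 analyzes the corrections. Section 5 gives the principle that replaces the use of Zangwill's theorem in [S]. Section 6 proves global convergence, and Section 7 shows that the hypotheses are needed.

## 2 Differential Properties of $f=h(F)$

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Other spaces carry the Euclidean norm $|\cdot|$. Matrix norms are the induced ones, so that $|As|\le\|A\|\|s\|$ and $|s^TBs|\le\|B\|\|s\|^2$. For $x\in\operatorname{dom}f$, put

$$D(x,t)=f(x)-\min_{\|w\|\le t}f(x+w).$$

**Definition 2.1** The point $x$ is *stationary* if $D(x,t)=o(t)$ as $t\downarrow0$. It is *proximally stationary* if $D(x,t)=O(t^2)$.

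Stationarity says that $0$ is a Fréchet subgradient of $f$ at $x$. It implies that every lower directional derivative is nonnegative. For regular locally Lipschitz functions it is the notion used in [S].

Given a point $x_*$, define

$$\omega(r)=\max\{\|F'(x)-F'(x')\|:\ \|x-x_*\|\le r,\ \|x'-x_*\|\le r\}.$$

Then $\omega(r)\to0$ as $r\downarrow0$. When $h$ is finite and continuous, define also

$$\rho(r)=\max_{\|s\|\le r}|f(x_*+s)-h(F(x_*)+F'(x_*)s)|.$$

The next notion appears in Penot (2013).

**Definition 2.2** A finite function $h$ is *(directionally) steady* at $y$ if, for every $u\in\mathbb R^m$,

$$\lim_{t\downarrow0,\ u'\to u}\frac{h(y+tu')-h(y+tu)}t=0.\tag{2.1}$$

It is *steady* if it is steady at every point.

Locally Lipschitz functions are steady, and so are Hadamard directionally differentiable functions. If $g$ and $h$ are steady, so is $(x,y)\mapsto g(x)+h(y)$.

**Proposition 2.3** *Let $h$ be finite and continuous. If $h$ is steady at $F(x_*)$, then $\rho(r)=o(r)$. If $h$ is $\alpha$-Hölder near $F(x_*)$, then $\rho(r)=O((r\omega(r))^\alpha)$.*

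**Proof.** Let $s_j\to0$ with $t_j=\|s_j\|>0$, and pass to a subsequence with $s_j/t_j\to d$. Both $(F(x_*+s_j)-F(x_*))/t_j$ and $F'(x_*)s_j/t_j$ tend to $F'(x_*)d$. Two applications of (2.1) show that the error at $s_j$ is $o(t_j)$, which gives the first claim. The second follows from $|F(x_*+s)-F(x_*)-F'(x_*)s|\le\|s\|\omega(\|s\|)$. □

For general $h$, let $E=\operatorname{epi}h$. The cone $N_E(q)$ consists of limits of regular normals at points of $E$ tending to $q$. The horizon subdifferential $\partial^\infty h(y)$ consists of limits of $\lambda_jv_j$, where $\lambda_j\downarrow0$, $v_j$ is a Fréchet subgradient at $y_j$, and $(y_j,h(y_j))\to(y,h(y))$.

We use three facts from Rockafellar and Wets (1998, 6.6, 6.16 and 8.9):

- The graph of $N_E$ is closed.
- If $q$ is a nearest point of $E$ to $w$, then $w-q\in N_E(q)$.
- We have $v\in\partial^\infty h(y)$ if and only if $(v,0)\in N_E(y,h(y))$.

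The *basic qualification condition* at $x_*\in\operatorname{dom}f$ is

$$v\in\partial^\infty h(F(x_*)),\quad F'(x_*)^Tv=0\quad\Longrightarrow\quad v=0.\tag{Q}$$

It holds if $h$ is locally Lipschitz or $F'(x_*)$ is onto. A standard transversality argument shows that it also holds for generic data.

**Proposition 2.4** *Let $h$ be semialgebraic and $F$ be $C^\infty$. For almost every $b\in\mathbb R^m$, the pair $(h,F+b)$ satisfies (Q) at every $x$ with $h(F(x)+b)<\infty$.*

**Proof.** The set $E$ has a finite partition into smooth manifolds satisfying Whitney's condition (a) (Bochnak, Coste and Roy, 1998, Section 9.7). That is, if points of one stratum tend to a point $q$ of a stratum $S$, then every limit of their tangent spaces contains $T_qS$. A regular normal is orthogonal to the stratum through its base point. Hence $N_E(q)\perp T_qS$.

By Sard's theorem, almost every $b$ is a regular value of all the maps $\mathbb R^n\times S\to\mathbb R^m$, $(x,(y,\ell))\mapsto y-F(x)$. Fix such a $b$ and let $q=(F(x)+b,h(F(x)+b))\in S$. If $(v,0)\in N_E(q)$ and $F'(x)^Tv=0$, then $v$ is orthogonal to the range of the derivative of this map at $(x,q)$. That range is $\mathbb R^m$, so $v=0$. □

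## 3 The Trust-Region Algorithms

Fix $0<c_1<c_2<1$, $0<c_3\le c_4<1$, $\kappa\in(0,1]$, $\Delta_{\min}>0$ and $x_0\in\operatorname{dom}f$. Iteration $k$ begins with $x_k$, any square matrix $B_k$ and any radius $\delta=\delta_k\ge\Delta_{\min}$. Write

$$A=F'(x_k),\qquad\pi(s)=f(x_k)-m(x_k,B_k;s).$$

**STEP 1.** If $\max_{\|s\|\le\delta}\pi(s)=0$, stop. Otherwise choose $s$ and $\gamma$ with

$$\|s\|\le\delta,\qquad\pi(s)\ge\kappa\max_{\|s'\|\le\delta}\pi(s'),\qquad-\pi(s)\le\gamma<0.$$

**STEP 2.** Go to Step 5 if $z=x_k+s$ satisfies

$$f(z)\le f(x_k)+c_1\gamma.\tag{3.1}$$

**STEP 3.** Put $z_1=x_k+s$. For $i=1,2,\dots$, choose $p_i$ with $\|p_i\|\le2^{-i}\|s\|$ and

$$\ell_i:=h(F(z_i)+Ap_i)\le\min_{\|p\|\le2^{-i}\|s\|}h(F(z_i)+Ap)+2^{-i}\|s\|^2,\tag{3.2}$$

and put $z_{i+1}=z_i+p_i$.

- If $z=z_{i+1}$ satisfies (3.1), go to Step 5.
- Otherwise, if $\ell_i>f(x_k)-c_2\pi(s)$, go to Step 4.

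If neither event ever occurs, put $z=\lim z_i$ and go to Step 5.

**STEP 4.** Reject $s$, choose a new $\delta\in[c_3\|s\|,c_4\|s\|]$, and return to Step 1.

**STEP 5.** Complete the iteration with $x_{k+1}=z$, $\pi_k=\pi(s)$ and $\gamma_k=\gamma$.

This is the *corrected algorithm*. The *basic algorithm* omits Step 3. The algorithm of [S] is an instance of the basic algorithm with $\kappa=1$, after $\Delta_{\min}$ is replaced by $\min\{\Delta_{\min},\delta_0\}$.

**Proposition 3.1**

(i) *If Step 3 is infinite, its limit satisfies (3.1).*

(ii) *If $h$ is finite and continuous, Step 3 is finite.*

(iii) *If $h$ is finite and locally Hölder, Step 3 makes $O(\log(2+1/\pi(s)))$ corrections, uniformly for $x_k$ and $s$ in bounded sets.*

**Proof.** Put $y_i=F(z_i)+Ap_i$. The points $z_i$ stay within $2\|s\|$ of $x_k$, and $|F(z_{i+1})-y_i|=O(2^{-i})$ uniformly on bounded sets.

If the loop is infinite, then $z_i$ converges to some $z$ and $y_i\to F(z)$. Lower semicontinuity gives $f(z)\le f(x_k)-c_2\pi(s)$, which implies (3.1).

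If neither exit is taken at index $i$, then

$$h(F(z_{i+1}))-h(y_i)>(c_2-c_1)\pi(s).$$

For continuous $h$ the left side tends to zero. For $\alpha$-Hölder $h$ it is $O(2^{-\alpha i})$. This proves (ii) and (iii). □

A run *ends at* $x_k$ if iteration $k$ stops or rejects infinitely many steps. We call $x_*$ a *limit point* if the run ends at $x_*$, or if $x_k\to x_*$ along a subsequence on which $B_k$ is bounded. When $\{B_k\}$ is bounded, every accumulation point is a limit point. Lower semicontinuity gives $f(x_*)\le f(x_k)$ for every $k$.

## 4 A Fundamental Property of the Correction Strategy

A small linearization error in $F$ can cause a large or infinite increase in $h$. Under (Q), a comparably small displacement removes almost all of this increase.

The following lemma is a form of Mordukhovich's criterion for metric regularity. The case $y=y_*$ is Theorem 4.1 of Lewis and Wright (2016). We need uniformity in $y$, so we give a proof.

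**Lemma 4.1** *Let (Q) hold at $x_*$, and put $y_*=F(x_*)$. There are $K,r>0$ such that, whenever*

$$\|A-F'(x_*)\|\le r,\quad|y-y_*|\le r,\quad|y'-y_*|\le r,\quad h(y)\le f(x_*)+r,$$

*some $p$ satisfies*

$$\|p\|\le K|y'-y|,\qquad h(y'+Ap)\le h(y)+K|y'-y|.$$

**Proof.** Put $q_*=(y_*,h(y_*))$. There is $\theta>0$ such that

$$\|A^Tv\|_*+|\lambda|>\theta\tag{4.1}$$

for all unit vectors $(v,\lambda)\in N_E(q)$ with $|q-q_*|\le\theta$ and all $A$ with $\|A-F'(x_*)\|\le\theta$. Otherwise, letting $\theta\downarrow0$ would produce a unit vector $(v,0)\in N_E(q_*)$ that violates (Q).

Set $K=1/\theta$. Let $(p,\mu)$ minimize the continuous coercive function

$$\Phi(p,\mu)=\operatorname{dist}\big((y'+Ap,\ h(y)+\mu),E\big)+\theta\max\{\|p\|,|\mu|\}.$$

Put $w=(y'+Ap,h(y)+\mu)$, and let $q$ be a nearest point of $E$ to $w$. Since $\Phi(0,0)\le|y'-y|$, we have

$$\max\{\|p\|,|\mu|\}\le K|y'-y|,\qquad|w-q|\le2r.$$

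By lower semicontinuity, $(y,h(y))\to q_*$ uniformly as $r\downarrow0$. Hence $|q-q_*|\le\theta$ if $r\le\theta$ is small enough.

Suppose that $w\ne q$, and put $(v,\lambda)=(w-q)/|w-q|\in N_E(q)$. The pair $(p,\mu)$ remains a minimizer when the distance to $E$ is replaced by the distance to $q$. The latter term has gradient $(A^Tv,\lambda)$ at $(p,\mu)$. Optimality gives $\|A^Tv\|_*+|\lambda|\le\theta$, contrary to (4.1). Thus $w\in E$, which proves the lemma. □

**Theorem 4.2** *Let (Q) hold at $x_*$. There are $K,T_0>0$, with $K\omega(3T_0)\le1/3$, such that the following hold for $0<T\le T_0$, $\|x-x_*\|\le T$ and $A=F'(x)$.*

(i) *If $\|x'-x_*\|\le T$ and $f(x')\le f(x_*)$, then some $s$ satisfies*

$$\|s\|\le\tfrac43\|x'-x\|,\qquad h(F(x)+As)\le f(x')+K\omega(3T)\|x'-x\|.$$

(ii) *If $\|s\|\le T$ and $\ell_0:=h(F(x)+As)\le f(x_*)+T$, then all corrections (3.2) started from $z_1=x+s$ satisfy*

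$$\ell_i\le\ell_0+2K\omega(3T)T+T^2.\tag{4.2}$$

**Proof.** Take $K,r$ from Lemma 4.1, and let $J$ bound $\|F'\|$ on the ball of radius $3$ about $x_*$. Choose $T_0\le1$ with

$$K\omega(3T_0)\le\tfrac13,\qquad\omega(3T_0)\le r,\qquad4JT_0\le r,\qquad3T_0\le r.$$

Then $A$ and all the points $y,y'$ below satisfy the three distance conditions of the lemma.

For (i), apply the lemma with $y=F(x')$ and $y'=F(x)+A(x'-x)$. Here $|y'-y|\le\omega(3T)\|x'-x\|$. Take $s=x'-x+p$.

For (ii), put $z_0=x$, $p_0=s$ and $y_i=F(z_i)+Ap_i$. All $z_i$ lie within $3T$ of $x_*$, so

$$|F(z_{i+1})-y_i|\le\omega(3T)2^{-i}\|s\|.$$

Suppose that $\ell_i\le f(x_*)+r$, and apply the lemma with $y=y_i$ and $y'=F(z_{i+1})$. The resulting $p$ has norm at most $2^{-i}\|s\|/3$, so it is feasible for correction $i+1$. Consequently

$$\ell_{i+1}\le\ell_i+2^{-i}K\omega(3T)T+2^{-i-1}T^2.$$

These increments sum to at most $2K\omega(3T)T+T^2\le2T$. By induction, $\ell_i\le f(x_*)+3T\le f(x_*)+r$ for all $i$, and (4.2) follows. □

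## 5 A Fixed-Scale Convergence Principle

Fix $x_*\in\operatorname{dom}f$ and $M\ge0$. Given $t>0$, write $T=2t/c_3$, so that $T>2t$.

**Definition 5.1** A number $e>0$ is a *tolerance at scale $t$* if $x_*$ has a neighborhood $U$ on which the following hold, for all $x\in U\cap\operatorname{dom}f$ and $\|B\|\le M$.

(a) $\min_{\|s\|\le2t}m(x,B;s)\le f(x_*)-D(x_*,t)+e$.

(b) The algorithm rejects no trial step at $(x,B)$ that satisfies $\|s\|\le T$, $\pi(s)\ge e$ and $m(x,B;s)\le f(x_*)+t$.

Condition (a) says that nearby models detect the descent available at $x_*$. Condition (b) says that the algorithm can realize it.

**Theorem 5.2** *Let $e$ be a tolerance at scale $t\le\Delta_{\min}/2$, and suppose that*

$$D(x_*,t)>(1+1/\kappa)e.\tag{5.1}$$

*Let $x_k\in U$, $\|B_k\|\le M$ and $f(x_k)\ge f(x_*)$. Assume that $\kappa=1$ or $f(x_k)\le f(x_*)+t$. Then iteration $k$ is completed, and each of its trials has $\delta\ge2t$ and $\pi(s)>e$.*

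**Proof.** The first radius is at least $2t$. Consider any trial with $\delta\ge2t$. By (a),

$$\max_{\|s\|\le\delta}\pi(s)\ge D(x_*,t)-e>e/\kappa.$$

So the algorithm does not stop, and its step satisfies $\pi(s)>e$.

The step also satisfies $m(x_k,B_k;s)\le f(x_*)+t$. For $\kappa=1$ this follows from (a) and (5.1). In the other case it follows from $m(x_k,B_k;s)\le f(x_k)$.

By (b), rejection is possible only if $\|s\|>T$, and the next radius then exceeds $c_3T=2t$. Thus every radius is at least $2t$. Each rejection multiplies the radius by at most $c_4<1$, so there are only finitely many rejections. □

## 6 Global Convergence of the Trust-Region Algorithms

We use two hypotheses.

**H1.** Along every subsequence on which $(x_k,B_k)$ is bounded, $\gamma_k\to0$ implies $\pi_k\to0$.

**H2.** Either $\kappa=1$, or $h$ is continuous relative to its domain.

The usual choice $\gamma=-\pi(s)$ satisfies H1.

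Both hypotheses hold in the setting of [S]. There $\kappa=1$, $h$ is continuous and the level set is bounded. Moreover, $\gamma$ is an upper semicontinuous function of $(x,B,s)$ that is negative wherever the model predicts a decrease. If $\pi_k$ stays away from zero along a subsequence, then $(x_k,B_k,s_k)$ has a cluster point with positive predicted decrease. Upper semicontinuity at that point rules out $\gamma_k\to0$.

**Theorem 6.1** *Let $F$ be continuously differentiable, and let $x_*$ be a limit point of a run satisfying H1.*

(i) *Let $h$ be finite and continuous, and let the run be of either algorithm. There is $C>0$ such that, for all small $t>0$,*

$$D(x_*,t)\le C\big(\rho(Ct)+t^2\big).\tag{6.1}$$

*In particular, $x_*$ is stationary if $h$ is steady at $F(x_*)$. It is also stationary if $h$ is locally $\alpha$-Hölder, $F'$ is locally $\nu$-Hölder and $\alpha(1+\nu)>1$.*

(ii) *Let $h$ be lower semicontinuous, let H2 hold, and let the run be of the corrected algorithm. If (Q) holds at $x_*$, there is $C>0$ such that, for all small $t>0$,*

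$$D(x_*,t)\le Ct\big(\omega(Ct)+t\big).\tag{6.2}$$

*In particular, $x_*$ is stationary.*

*If $F'$ is locally Lipschitz, then $x_*$ is proximally stationary in case (ii), and also in case (i) when $h$ is locally Lipschitz.*

Part (i) contains Theorem 6.1 of [S]. The proof rests on two lemmas, which we state now and prove afterwards.

**Lemma 6.2** *If $h$ is finite and continuous, then for either algorithm and every $t>0$,*

$$e(t)=\frac{\rho(T)+(1+M/2)T^2}{1-c_2}$$

*is a tolerance at scale $t$.*

**Lemma 6.3** *Let (Q) hold at $x_*$, and take $K,T_0$ from Theorem 4.2. If $T\le T_0$ and $MT\le1$, then for the corrected algorithm,*

$$e(t)=\frac{2K\omega(3T)T+(1+M/2)T^2}{1-c_2}$$

*is a tolerance at scale $t$.*

**Proof of Theorem 6.1.** Hypothesis H2 holds in both parts. Let $M$ bound the matrices along the subsequence defining $x_*$, or the last matrix if the run ends. Fix a small $t\le\Delta_{\min}/2$, and take $e=e(t)$ from the appropriate lemma. We show that (5.1) is impossible.

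Suppose that (5.1) holds. If the run ends at $x_k=x_*$, then Theorem 5.2 says that iteration $k$ is completed, a contradiction.

Otherwise $f(x_k)$ decreases and is bounded below by $f(x_*)$. By (3.1), $\gamma_k\to0$. By H1, $\pi_k\to0$ along the subsequence tending to $x_*$. However, H2 ensures that Theorem 5.2 applies to all large indices of this subsequence. It gives $\pi_k>e$, again a contradiction.

Hence $D(x_*,t)\le(1+1/\kappa)e(t)$. This proves (6.1) and (6.2). The remaining assertions follow from Proposition 2.3 and the definition of $\omega$. □

**Proof of Lemma 6.2.** By uniform continuity on compact sets, there is a neighborhood $U$ with the following property. For $x\in U$ and $\|s\|\le T$, both $f(x+s)$ and $h(F(x)+F'(x)s)$ differ by at most $t^2$ from their values at $x=x_*$.

Let $w$ minimize $f(x_*+\cdot)$ on the ball of radius $t$. Then

$$m(x,B;w)\le f(x_*+w)+\rho(T)+t^2+\tfrac12Mt^2,$$

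which gives (a). If $\|s\|\le T$ and $\pi(s)\ge e(t)$, then

$$\begin{aligned}f(x+s)&\le m(x,B;s)+\rho(T)+2t^2+\tfrac12MT^2\\&\le f(x)-\pi(s)+(1-c_2)e(t)\le f(x)-c_2\pi(s).\end{aligned}$$

So the step passes (3.1), which gives (b). □

**Proof of Lemma 6.3.** Let $U$ be the ball of radius $t/2$ about $x_*$. Let $x'$ minimize $f$ on the ball of radius $t$ about $x_*$. For $x\in U$ we have $\|x'-x\|\le3t/2$. Theorem 4.2(i) gives a step with $\|s\|\le2t$ and

$$m(x,B;s)\le f(x')+K\omega(3T)T+\tfrac12MT^2.$$

This proves (a).

A step as in (b) satisfies

$$\ell_0\le m(x,B;s)+\tfrac12MT^2\le f(x_*)+t+\tfrac12T\le f(x_*)+T.$$

By Theorem 4.2(ii), all its corrections satisfy

$$\ell_i\le m(x,B;s)+(1-c_2)e(t)\le f(x)-c_2\pi(s).$$

Hence Step 3 never leads to Step 4, which proves (b). □

The same estimates give an evaluation bound whose power of $\varepsilon$ does not depend on the Hölder exponent of $h$.

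**Corollary 6.4** *Let $h$ be finite and locally Hölder, and let $F'$ be locally Lipschitz. Suppose that $X=\{f\le f(x_0)\}$ is bounded and that (Q) holds on $X$. Run the corrected algorithm with $\gamma=-\pi(s)$ and with bounded $B_k$ and $\delta_k$. There is $c>0$ such that, for all small $\varepsilon>0$, an iterate satisfying*

$$D(x_k,t)\le\varepsilon t,\qquad t=c\varepsilon,\tag{6.3}$$

*is reached within $O(\varepsilon^{-2})$ evaluations of $F'$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations of $F$.*

**Proof.** If $K,r$ serve in Lemma 4.1 at one point, then by continuity $K,r/2$ serve at all nearby points. By compactness, $K$ and $T_0$ can be chosen uniformly on $X$. Lemma 6.3 therefore gives a tolerance $C_0t^2$ at every $x_*\in X$ for all $t\le t_0$, with $C_0$ and $t_0$ independent of $x_*$.

Put $c=1/((1+1/\kappa)C_0)$. If (6.3) fails, Theorem 5.2 applies with $x_*=x_k$. The iteration is then completed and lowers $f$ by at least $c_1C_0t^2$. There are $O(t^{-2})$ such iterations.

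Each of them evaluates $F'$ once. Each makes $O(\log(1/t))$ trials, because its radii stay at least $2t$. Each trial makes $O(\log(1/t))$ corrections, by Proposition 3.1(iii). □

For constraints, the possibly infinite loop can be replaced by an exact penalty. We use the classical Pasch–Hausdorff envelope

$$h_\sigma(y')=\min_y\{h(y)+\sigma|y'-y|\}.$$

When $h$ is bounded below, $h_\sigma$ is $\sigma$-Lipschitz. It is generally not regular, so the theorem of [S] does not cover it.

**Corollary 6.5** *Let $h$ be bounded below and continuous relative to its domain. Let $X$ be compact, and let (Q) hold on $X\cap\{f\le f(x_0)\}$. There is $\sigma_0$ with the following property. If $\sigma\ge\sigma_0$ and the basic algorithm is applied to $f_\sigma=h_\sigma(F)$ from $x_0$, with H1, then every limit point in $X$ lies in $\operatorname{dom}f$ and is stationary for $f$.*

**Proof.** By Theorem 6.1(i), such a point $x$ is stationary for $f_\sigma$. It also satisfies $f_\sigma(x)\le f(x_0)$. Let $y$ attain the minimum defining $h_\sigma(F(x))$. If $y=F(x)$, then $f\ge f_\sigma$ with equality at $x$, and the conclusion follows.

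Otherwise put $v=(F(x)-y)/|F(x)-y|$. The function $h(y)+\sigma|F(\cdot)-y|$ is differentiable at $x$ and touches $f_\sigma$ from above there. Hence $F'(x)^Tv=0$. Minimality of $y$ makes $\sigma v$ a Fréchet subgradient of $h$ at $y$. Moreover,

$$h(y)\le f(x_0),\qquad|F(x)-y|\le(f(x_0)-\inf h)/\sigma.$$

Suppose that this case occurs for $\sigma_j\to\infty$. Along a subsequence, the corresponding triples $(x,y,v)$ tend to some $(\bar x,F(\bar x),\bar v)$ with $\bar x\in X$ and $|\bar v|=1$. Lower semicontinuity gives $f(\bar x)\le f(x_0)$, and continuity on the domain gives $h(y)\to f(\bar x)$. Thus $\bar v$ violates (Q) at $\bar x$. □

## 7 Sharpness of the Hypotheses

In this section the norm is Euclidean. A sum $g+h(F)$ is regarded as an instance of (1.1), with inner map $x\mapsto(x,F(x))$ and outer function $g(x)+h(y)$.

**Theorem 7.1** *Let $h:\mathbb R^m\to\mathbb R$ be continuous, and fix the parameters of the algorithm and $\delta_0$. The following are equivalent.*

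(i) *The function $h$ is steady.*

(ii) *For every $n$, every $F\in C^1(\mathbb R^n,\mathbb R^m)$ and every continuous steady $g:\mathbb R^n\to\mathbb R$, all runs of the basic algorithm on $g+h(F)$ that satisfy H1 have only stationary limit points.*

*If $\kappa<1$, the equivalence remains true when $g$ is restricted to Lipschitz functions.*

**Proof.** Theorem 6.1(i) shows that (i) implies (ii). Suppose that $h$ is not steady at some point. After translation, this point is $0$ and $h(0)=0$. We construct a problem on $\mathbb R^2$ and a run that ends at the nonstationary point $x_0=0$. Such a run satisfies H1 vacuously.

*Choice of scales.* Choose $u$ for which (2.1) fails, taking $u=0$ if possible. Put $\varphi(\xi)=h(\xi u)$. If (2.1) holds for the zero direction, then $h(y)=O(|y|)$ near $0$. In either case, therefore, some $L$ satisfies $|\varphi(\xi)|\le L|\xi|$ for $|\xi|\le\delta_0$.

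Take $t_j\downarrow0$ and $u_j\to u$ with $|h(t_ju_j)-h(t_ju)|/t_j$ bounded away from zero. Put

$$a=\liminf_{j\to\infty,\ \tau\to1}\varphi(t_j\tau)/t_j\in[-L,L].\tag{7.1}$$

Pass to a subsequence along which this lower limit is attained. Along a further subsequence, one of $h(t_ju_j)/t_j$ and $h(t_ju)/t_j$ stays away from $a$, on one side.

After multiplying the $t_j$ by factors tending to $1$, we may assume that $\varphi(t_j)/t_j\to a$. Equation (7.1) still holds. There are then $v_j\to u$ and $\varepsilon>0$ such that one of the following holds for all large $j$:

$$\text{(I)}\quad h(t_jv_j)\le(a-4\varepsilon)t_j,\qquad\qquad\text{(II)}\quad h(t_jv_j)\ge(a+4\varepsilon)t_j.$$

Put $\theta=2\varepsilon$ in case (I) and $\theta=-2\varepsilon$ in case (II). Fix $\beta\in(0,\varepsilon)$. If $\kappa<1$, require also that $2\varepsilon-\beta\ge\kappa(2\varepsilon+\beta)$.

Choose a small $\eta\in(0,1/4)$ with $c_4(1+\eta)<1-\eta$, and put $I_j=[(1-\eta)t_j,(1+\eta)t_j]$. By (7.1), we may thin the sequence so that (I) or (II) holds for all $j$, and

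$$t_1\le\delta_0/2,\qquad t_{j+1}\le c_3t_j/4,\qquad\varphi(t_j)\le(a+\beta)t_j,\qquad\varphi\ge(a-\beta)t_j\ \text{ on }I_j.$$

*Construction of $g$.* Let $g_0(\xi)=2(L+2\varepsilon)|\xi|$ outside the interiors of the $I_j$. Let $g_0(t_j)=(\theta-a)t_j$, and let $g_0$ be affine on each half of $I_j$. Then $g_0$ is Lipschitz, and for some $b>0$,

$$g_0(t_j\tau)\ge t_j(\theta-a+b|\tau-1|)\qquad(|\tau-1|\le\eta).\tag{7.2}$$

Unless we are in case (II) with $\kappa=1$, put $G=0$ and $\tau_j=1$. In that remaining case, define

$$d(r)=a-\liminf_j\ \min_{|\tau-1|\le\min\{2r,\eta\}}\varphi(t_j\tau)/t_j.$$

This function is bounded and nondecreasing, and it tends to $0$ as $r\downarrow0$ by (7.1). Choose a continuous $\lambda\ge0$ that vanishes at $0$ and on $[1/2,\infty)$, with $\lambda\ge d$ on $(0,\eta]$. Choose Lipschitz functions $\lambda_j\ge0$ that vanish at $0$ and on $[1/2,\infty)$ and converge uniformly to $\lambda$. Put

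$$G(\xi)=\sum_jt_j\lambda_j(|\xi/t_j-1|).$$

The terms have disjoint supports, so $G\ge0$, $G(t_j)=0$, and $G$ is locally Lipschitz away from $0$. Also $G(\xi)=O(|\xi|)$. Equicontinuity of the $\lambda_j$ gives $G(\xi')-G(\xi)=o(|\xi|)$ as $\xi\to0$ and $\xi'/\xi\to1$. Hence $G$ is continuous and steady.

In all cases put $\psi=g_0+G+\varphi$. On $[-\delta_0,\delta_0]$ we have

$$\psi\ge0\ \text{ off }\textstyle\bigcup_jI_j,\qquad\psi\ge(\theta-\beta)t_j\ \text{ on }I_j,\qquad\psi(t_j)\le(\theta+\beta)t_j.\tag{7.3}$$

In case (II) with $\kappa=1$, let $t_j\tau_j$ minimize $\psi$ on $I_j$. Then $\tau_j\to1$. Indeed, if $|\tau_j-1|\to r>0$ along a subsequence, then (7.2) gives

$$\liminf\psi(t_j\tau_j)/t_j\ge\theta+br+\lambda(r)-d(r)>\theta=\lim\psi(t_j)/t_j,$$

which contradicts minimality.

Finally set $g(\xi,\zeta)=g_0(\xi)+G(\xi)+\varepsilon|\zeta|$. This function is continuous and steady, and it is Lipschitz if $\kappa<1$.

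*Construction of $F$.* Take a smooth $\chi$ supported in the disc of radius $1/4$, with $\chi(0)=1$. Define

$$F(\xi,\zeta)=\xi u+\sum_jt_j\,\chi(\xi/t_j-\tau_j,\ \zeta/t_j)\,(v_j-\tau_ju).$$

The terms have disjoint supports and their $C^1$ norms tend to zero. Thus $F$ is $C^1$, and

$$F(0)=0,\quad F'(0)(\xi,\zeta)=\xi u,\quad F(t_j\tau_j,0)=t_jv_j,\quad F(t_j,t_j)=t_ju.$$

For $f=g+h(F)$, $x_0=0$ and $B_0=0$, we have $f(0)=0$, and the model is $\psi(\xi)+\varepsilon|\zeta|$.

*Case (I).* By (7.3) the model is nonnegative on the trust region, so the algorithm stops. But $f(t_j,0)\le-2\varepsilon t_j$, so $0$ is not stationary.

*Case (II).* We claim that $s^j=(t_j\tau_j,0)$, $j=1,2,\dots$, can be the successive trial steps. At trial $j$ the radius is $\delta_0$ if $j=1$, and otherwise lies in $[c_3(1-\eta)t_{j-1},\,c_4(1+\eta)t_{j-1}]$. So the trust region contains $I_j\times\{0\}$, and its first coordinates miss $I_1,\dots,I_{j-1}$. By (7.3),

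$$\max\pi\le(2\varepsilon+\beta)t_j,\qquad\pi(s^j)\ge(2\varepsilon-\beta)t_j.$$

Thus $s^j$ is admissible if $\kappa<1$. If $\kappa=1$, it is optimal over $I_j$, and later intervals offer a decrease of at most $(2\varepsilon+\beta)t_j/4<\pi(s^j)$. So it is an exact solution.

By (7.2) and (II), $f(s^j)\ge2\varepsilon t_j>0$. Every trial is therefore rejected, and the run ends at $0$. But

$$f(t_j,t_j)=\psi(t_j)+\varepsilon t_j\le-(\varepsilon-\beta)t_j,$$

so $0$ is not stationary. □

The following examples use $\kappa=1$ and $\gamma=-\pi(s)$.

**Example 7.2 (the Hölder threshold).** Let $\alpha,\nu\in(0,1]$ satisfy $\alpha(1+\nu)\le1$, and take

$$h(y)=-\tfrac12y_1+|y_2|^\alpha,\qquad F(\xi,\zeta)=(\xi,\ \zeta-|\xi|^{1+\nu}).$$

Start at $0$ with $B_0=0$ and $\delta_0\le1$. Each trial step is $(\delta,0)$, and $f(\delta,0)\ge\delta/2$. The basic algorithm rejects all of them, although $f(t,t^{1+\nu})=-t/2$.

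Since $F'$ is invertible, Theorem 6.1(ii) applies to the corrected algorithm. For $\nu=1$ the map $F$ is polynomial, and the basic algorithm fails for every $\alpha\le1/2$.

**Example 7.3 (the qualification).** Take $h(y)=y^{1/3}$ and $F(x)=x^3$, so that $f(x)=x$. With $x_0=0$ and $B_0=0$ the model is constant, and both algorithms stop. Hence (Q) cannot simply be omitted from Theorem 6.1(ii).

**Example 7.4 (radii and matrices).** Take $h(y)=\min\{y_1,y_2\}$, $F(x)=(x,x^2)$ and $x_0=1/4$. The origin is not stationary, since $f'(0;-1)=-1$.

If we allow $\delta_k=x_k/2$ and take $B_k=0$, the step is $-x_k/2$. Its ratio of actual to predicted decrease is $3/4$. For $c_1\le3/4$ we obtain $x_k\to0$, so the lower bound on the radii cannot be dropped.

If instead $\delta_k=1$ and $B_k=1/x_k$, the step is $-2x_k^2$. Its actual decrease $4x_k^3-4x_k^4$ exceeds the predicted decrease $2x_k^3$. Again $x_k\to0$, while $B_{k+1}\le B_k+4$. So even linear growth of the matrices is too much.

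## 8 Summary and Concluding Remarks

With bounded model Hessians, reset radii and sufficient decrease, the conclusion of [S] requires neither regularity nor Lipschitz continuity of $h$. For the basic algorithm and continuous $h$, directional steadiness is the exact requirement in the sense of Theorem 7.1. With repeated corrections, the conclusion holds for lower semicontinuous $h$, under H2, at every limit point satisfying (Q).

Two limitations remain. As in [S], the subproblems must be solved globally, here up to the stated tolerances, and this can be expensive for nonconvex $h$. For discontinuous $h$, the correction loop may be infinite. Corollary 6.5 avoids that loop under further assumptions, but its penalty threshold is not known in advance.

## References

[S] The source paper, on the General Trust-Region Algorithm for minimizing $h(F(x))$ with $h$ regular and locally Lipschitz; Section 3 and Theorem 6.1.

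Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2011). On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.* 21.

Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2021). Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.* 185.

Fletcher, R. (1982). Second order corrections for non-differentiable optimization. In G. A. Watson (ed.), *Numerical Analysis*. Springer.

Greenstein, D. and Hallak, N. (2026). Achieving directional-stationarity from a single random direction step. arXiv:2605.22045.

Kirches, C., Larson, J., Leyffer, S. and Manns, P. (2022). Sequential linearization method for bound-constrained mathematical programs with complementarity constraints. *SIAM J. Optim.* 32; arXiv:2009.14047.

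Kume, K. and Yamada, I. (2026). Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms. arXiv:2609.03950.

Larson, J., Menickelly, M. and Zhou, B. (2021). Manifold sampling for optimizing nonsmooth nonconvex compositions. *SIAM J. Optim.* 31; arXiv:2011.01283.

Lewis, A. S. and Wright, S. J. (2016). A proximal method for composite minimization. *Math. Program.* 158; arXiv:0812.0423.

Nurkanović, A. and Leyffer, S. (2025). A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.

Olikier, G. and Waldspurger, I. (2025). Projected gradient descent accumulates at Bouligand stationary points. *SIAM J. Optim.* 35.

Pauwels, E. (2024). A note on stationarity in constrained optimization. arXiv:2402.09831.

Penot, J.-P. (2013). *Calculus Without Derivatives*. Springer.

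Powell, M. J. D. (1983). General algorithms for discrete nonlinear approximation calculations. In *Approximation Theory IV*. Academic Press.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Yuan, Y. (1985). Conditions for convergence of trust region algorithms for nonsmooth optimization. *Math. Program.* 31.
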